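# Self-Sustaining Collision Patterns in Wireless Local Area Networks with Large Multipacket Reception Capability

Claude

*Autonomous unpublished manuscript*

***Abstract -*** The safe throughput of a WLAN with exponential backoff and multipacket reception (MPR) is meant to be a load below which the network cannot be trapped in a regime of unbounded delay. It is computed from a constant collision probability. We ask whether such traps are really absent. We study the exact $N$-station network with slots of equal length, uniform backoff counters, initial window $W$, integer backoff factor $r\ge2$, and MPR capability $M$ proportional to $N$. We show that it can memorize a collision pattern of period $W+1$. For suitable $M/N$ and load, an interferer imposes the pattern for a time independent of $N$ while the load is raised from zero. The network then repeats the pattern unaided for a time exponential in $N$.

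For every $W>3r$, there are explicit intervals of $M/N$ in which this happens below the safe throughput, with unsaturated queues and an average delay that diverges as $N$ and the observation time grow. For large $W$, exponentially many such regimes coexist at a single choice of $M/N$ and load. We also study the saturated large-window mean-field equation, in which $M$ is fixed. With uniform counters and a collision probability bounded away from zero, its equilibrium is linearly unstable for all large $M$. With memoryless counters of the same means, it has no growing mode for any $M$.

# I. INTRODUCTION

## A. Motivation and Summary of Contribution

An MPR receiver decodes up to $M$ simultaneous packets. Zhang, Liew and Chen [1], [2] analyzed the delay of exponential backoff (EB) on such a channel, assuming that every attempt collides with the same probability $p_c$. In their model, finite mean delay requires $p_c<1/r^2$ and finite delay jitter requires $p_c<1/r^3$. They also argued that a load above the saturation throughput is unsafe, because a temporary disturbance can leave the network in congestion from which it does not recover. Their safe-bounded-mean-delay (SBMD) and safe-bounded-delay-jitter (SBDJ) throughputs combine these requirements. They found that both scale super-linearly with $M$, which favors large $M$.

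This notion of safety presumes that the fixed points of the model describe all the regimes in which the network can remain. For large $M$ there is reason to doubt this. The outcome of a slot becomes almost a deterministic function of the attempt rate, so a small periodic ripple in that rate can decide which slots collide. Two questions follow: (i) can a periodic pattern of collisions create the ripple that sustains it; and (ii) can it do so at a load that is classified as safe?

Both answers are yes, and the cause is the uniform counter. A backlogged station that has just succeeded transmits next in one of the following $W$ slots. Modulo $W+1$, these are all the phases except the one it has just used. A success therefore leaves a deficit of attempts at its own phase. The deficit left by a collision is spread over several phases. Phases that succeed thus stay lighter than phases that collide.

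The main results are as follows. The first three concern the exact network with equal slots and integer $r\ge2$, as $N\to\infty$ with $M/N\to\mu$.

- We give an explicit condition under which a pattern of period $W+1$, once imposed for a bounded time, persists for a time exponential in $N$ (Theorem 1). As $W\to\infty$, almost every pattern of a given density in $(0,1/r)$ meets the condition at some $\mu$ and load.

- For every $W>3r$, there are intervals of $\mu$ and of loads below the SBMD and SBDJ throughputs in which such a regime has unsaturated queues and diverging mean delay. At slightly higher loads, still below both throughputs, its queues grow linearly (Theorems 2 and 3).

- For large $W$, a single choice of $\mu$ and of a safe load supports exponentially many of the unsaturated regimes. For binary EB there are at least $((1+\sqrt5)/2)^{(1-o(1))W}$ (Theorem 4). The model of [1] has one operating point there.

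- A related resonance appears at fixed $M$, in the saturated large-window mean-field equation. For all large $M$, every equilibrium whose collision probability is at least a given positive constant is linearly unstable under uniform counters. Memoryless counters have the same equilibria and no growing mode (Theorem 5).

## B. Related Work

The assumption of a constant collision probability was popularized by Bianchi [4] and applied to MPR in [3]. Conditions for finite delay moments under binary EB appear in [5]. Kumar *et al.* [6] formulated the fixed point in terms of the mean backoff times alone and gave conditions for its uniqueness.

The validity of the assumption has mostly been studied for $M=1$ and memoryless counters. Bordenave, McDonald and Proutière [7] and Cho, Le Boudec and Jiang [8] gave conditions for global stability of the mean-field limit. The latter paper also exhibits a heterogeneous network in which the assumption fails although the fixed point is unique. Multistability and metastability were studied in [9], [10]. Closest to our setting, Combes, Mathieu and Bonald [11] keep the protocol parameters independent of $N$. They show that saturated EB with $M=1$ can shut out some stations for long periods, and report similar numerical behavior for uniform and memoryless counters. The regimes found here are of a different kind. All stations are statistically identical, their queues can be unsaturated, and the structure lies in the timing of the collisions. We know of no earlier proof of such regimes for EB.

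Aldous [12] proved that binary EB is unstable with infinitely many users, and Goldberg and Lapinskas [13] extended this to all backoff protocols. From [12] we borrow the device of comparing the network with independent users on an externally jammed channel. Phase effects are known in packet gateways [14], and delayed feedback loops are known to store many periodic patterns [15]. In our case the edge of the contention window supplies the delay.

Section II describes the model and states the persistence theorem. Section III analyzes one station under a periodic pattern and derives the delay behavior. Section IV compares the resulting regimes with the safe throughputs, and Section V treats the mean-field equation. Section VI gives a numerical example and Section VII concludes.

# II. SYSTEM MODEL

## A. System Setup

We use the slotted ALOHA version of the protocol in [1]. There are $N$ stations with unlimited first-in-first-out queues, and all slots have length one. At the end of each slot, each station receives an independent Poisson number of packets with mean $\lambda$. If at most $M$ stations transmit in a slot, all succeed. Otherwise all collide.

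A head-of-line packet that has collided $k$ times is in *stage* $k$ and uses the window $W_k=r^kW$, where $r\ge2$ is an integer. A stage-$k$ *draw* at the end of slot $t$ schedules an attempt in slot $t+d$, with $d$ uniform on $\{1,\dots,W_k\}$. A packet draws when it reaches the head of the line and after each collision. There is no maximum window and no retry limit. The time from its first draw to its success is its *access delay*, and the time from its arrival to its success is its *delay*. We write

$$q=W+1 .$$

## B. Safe Throughput in the Decoupled Model

In [1], an attempt probability $\tau$ gives the collision probability $p_c(\tau)=\Pr\{\mathrm{Bin}(N-1,\tau)\ge M\}$ and the throughput $\tau(1-p_c(\tau))$ per station. The saturation point solves $\tau_s=f(p_c(\tau_s))$, where

$$f(p)=\frac1{(1-p)\,m_0(p)},\qquad m_0(p)=\frac{W}{2(1-rp)}+\frac1{2(1-p)},\qquad 0\le p<\frac1r. \tag{1}$$

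The function $f$ decreases from $2/q$ to $0$. The SBMD throughput is the smaller of the throughputs at $\tau_s$ and at $\min\{\tau_s,p_c^{-1}(r^{-2})\}$. The SBDJ throughput is defined in the same way with $r^{-3}$.

Let $N\to\infty$ with $M/N\to\mu\in(0,1)$. Then $p_c(\tau)$ tends to $0$ for $\tau<\mu$ and to $1$ for $\tau>\mu$. Hence $\tau_s\to\min(\mu,2/q)$ and $p_c(\tau_s)\to p^*=f^{-1}(\min(\mu,2/q))$. The point $p_c^{-1}(r^{-n})$ tends to $\mu$, and whenever it lies below $\tau_s$ it has the smaller collision probability. Both safe throughputs, per station, therefore converge to

$$s_0(\mu)=\min(\mu,2/q)\,(1-p^*). \tag{2}$$

We call a load $\lambda<s_0(\mu)$ *nominally safe*. At such a load the operating point of [1] has $\tau\to\lambda$ and $p_c\to0$.

## C. Collision Patterns

The *phase* of slot $t$ is $t \bmod q$. A *pattern* is a set $J$ of phases whose size $j$ satisfies

$$3\le j<W/r. \tag{3}$$

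Its density is $c=j/q$. Phases outside $J$ are *clear*. A *driven station* is an isolated station whose attempts fail exactly in the slots with phase in $J$.

Consider a packet of a driven station whose first draw is at a clear phase. Let $P_k$ be the probability that it reaches stage $k$. Lemma 1 shows that $P_k$ does not depend on which clear phase this is. Define

$$A=\sum_{k\ge0}P_k,\qquad m=\sum_{k\ge0}P_k\frac{W_k+1}2,\qquad s=\frac1m,\qquad \bar\tau=sA. \tag{4}$$

Thus $A$ is the mean number of attempts per packet and $m$ is the mean access delay. The numbers $s$ and $\bar\tau$ are the throughput and the attempt rate of a driven station that is never empty. Let $\rho_k$ be the largest fraction of any $r^k$ consecutive slots whose phases lie in $J$, and put

$$\beta=\frac1A\sum_{k\ge0}P_k\,\rho_{k+1}. \tag{5}$$

We say that $J$ is *sustained at* $(\mu,\lambda)$ if there are $\gamma>0$, a time $T_0$, and nondecreasing arrival rates $\lambda_t$ with $\lambda_t=\lambda$ for $t\ge T_0$, such that the following holds for all $T$, $N$ and $M$ with $|M/N-\mu|\le\gamma$.

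Start the network empty and feed it at the rates $\lambda_t$. Let an interferer destroy the transmissions in the slots $t<T_0$ with phase in $J$, and do nothing afterwards. Then the network can be coupled with $N$ independent driven stations, started empty and fed at the same rates, so that with probability at least

$$1-Te^{-2\gamma^2N} \tag{6}$$

the two systems agree for $T$ slots, and the collisions in $[T_0,T)$ occur exactly in the slots with phase in $J$. Note that $\gamma$, $T_0$ and $\lambda_t$ do not depend on $N$.

***Theorem 1:*** Let $J$ be a pattern, let $\lambda>0$ with $\lambda\ne s$, and put $x=\max(1-\lambda/s,\,0)$. Then $J$ is sustained at $(\mu,\lambda)$ whenever

$$\bar\tau<\mu<\bar\tau\,\frac qW\Big(1-\frac\beta W-3x\Big). \tag{7}$$

The proof is in Appendix A and uses Lemmas 1 and 2 below. If $\beta<W/q$, the interval (7) is nonempty for all small $x$.

# III. DELAY PERFORMANCE UNDER A PERIODIC PATTERN

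## A. Phase of the next attempt

Since $W_k=r^kq-r^k$, the integers from $-(r^k-1)$ to $W_k$ cover each residue modulo $q$ exactly $r^k$ times. A stage-$k$ draw at phase $\psi$ therefore leads to an attempt at phase $\phi$ with probability

$$u_k(\psi,\phi)=\frac1W\Big(1-r^{-k}\,\#\{0\le i<r^k:\ \psi\equiv\phi+i\}\Big). \tag{8}$$

In particular, a first attempt is uniform on the $W$ phases other than $\psi$. Summing over $\phi\in J$ shows that a stage-$k$ attempt collides with a probability in

$$\big[(j-\rho_k)/W,\ j/W\big], \tag{9}$$

whatever the phase of the draw.

## B. Access delay

Let $P_k(\psi)$ and $m(\psi)$ be the probability of reaching stage $k$ and the mean access delay when the first draw is at phase $\psi$.

**Lemma 1:** The following hold for every pattern.

(a) $P_k(\psi)$ and $m(\psi)$ take the same values $P_k$ and $m$ at all clear phases. For $\psi\in J$ they are no larger, and $\sum_{\psi\in J}(m-m(\psi))=m-q/2$.

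(b) If $\rho_k\le\rho\le 1$ for all $k\ge1$, then

$$\frac{W+\rho}{W+\rho-j}\le A\le\frac W{W-j}<2,\qquad \frac{Aq}2\le m\le m_0(j/W). \tag{10}$$

(c) If $cr^n\ge1$, the access delay from a clear phase has an infinite $n$th moment.

Proof: By (9), $P_k(\psi)\le(j/W)^k$. Together with (3), this gives finiteness and the upper bounds in (10).

(a) Let $m_1(\phi)$ be the mean remaining time after a first collision at phase $\phi$. By (8),

$$m(\psi)=\frac q2+\frac1W\sum_{\phi\in J\setminus\{\psi\}}m_1(\phi).$$

For $k\ge1$, $P_k(\psi)$ is likewise a sum over $J\setminus\{\psi\}$ of nonnegative terms that do not depend on $\psi$. The claims follow.

(b) We have $P_1=j/W$, and $P_{k+1}\ge P_k(j-\rho)/W$ for $k\ge1$. Summing gives $A-1\ge j/W+(A-1)(j-\rho)/W$, which is the lower bound on $A$. The lower bound on $m$ follows from $W_k+1\ge q$.

(c) Any $W_k$ consecutive slots contain at least $j\lfloor W_k/q\rfloor$ slots with phase in $J$. Hence $P_k\ge c^k\prod_{i\ge1}(1-q/W_i)$, and the product is positive. The $n$th moment is at least $\sum_kP_k(W_k/2)^n$, which diverges. ∎

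***Remark 1:*** Almost all patterns satisfy $\beta<W/q$. Fix $c_0\in(0,1/r)$, let $W\to\infty$, and choose $J$ uniformly among the sets of size $\lfloor c_0q\rfloor$. Let $L=r^{k+1}$ be the least power of $r$ that is at least $2\log_2q$. The probability that $J$ contains $L$ consecutive phases is at most $q2^{-L}\le1/q$. Otherwise $\rho_{k+1}\le1-1/L$. By (5), (9) and (10), we then have $1-\beta\ge(c_0/2)^k/(2L)$ for large $W$. This is at least an inverse power of $\log q$, so it exceeds $1/q$.

## C. Attempt probabilities under finite load

Let $0<\lambda<s$. The phase, queue length, stage and counter of a driven station form a Markov chain. We restrict it to the states reachable from the empty queue, where it is irreducible.

Observe the queue length and the phase at the end of each departure slot. That slot is clear. If the queue is nonempty, its length therefore changes by $\lambda m-1<0$ on average before the next observation. If it is empty, the next observed length has a finite mean. By Foster's criterion the observed chain is positive recurrent. The conditional mean time between observations is bounded, so the full chain is positive recurrent too, and its departure rate is $\lambda$.

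Let $g_\lambda(\phi)$ be the stationary probability of an attempt in a slot of phase $\phi$.

**Lemma 2:** For $0<\lambda<s$ and $x=1-\lambda/s$,

$$g_\lambda(\phi)\le\bar\tau\quad(\phi\notin J),\qquad g_\lambda(\phi)\ge\bar\tau\,\frac qW\Big(1-\frac\beta W-3x\Big)\quad(\phi\in J). \tag{11}$$

Proof: For a slot of phase $\phi$, let $e(\phi)$ be the probability that the station is empty, $b(\phi)$ the probability of a stage-0 draw at the end of the slot, and $y_k(\phi)$ the probability of a stage-$k$ attempt. Put $\alpha=1-e^{-\lambda}$, $E=\sum_\phi e(\phi)$ and $\Gamma=q\bar\tau$. Then $\sum_\phi b(\phi)=q\lambda$, and $b(\psi)=\alpha e(\psi)$ for $\psi\in J$.

We first bound the effect of empty queues. The mean number of nonempty slots per period is $q-E=\sum_\psi b(\psi)m(\psi)$. By Lemma 1(a), this is

$$qx=E-\alpha\sum_{\psi\in J}e(\psi)\big(m-m(\psi)\big). \tag{12}$$

Now $e(\psi+d)\ge e^{-\lambda d}e(\psi)$, and $\lambda<2/q$ by (10). Summing over $0\le d<q$ gives $E\ge e(\psi)\,q(1-e^{-2})/2\ge e(\psi)\,q/3$. Since $\alpha m<1$, (12) and Lemma 1(a) yield $qx\ge E(1-3/q)$. Also $A\ge q/(q-j)\ge1/(1-3/q)$, by (10) with $\rho=1$. Therefore

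$$E\le qAx,\qquad \alpha E\le\Gamma x. \tag{13}$$

Let $\Gamma_\lambda=\sum_\phi g_\lambda(\phi)$. In each period, $q\lambda$ packets make their first draw on average, and at most $\alpha E$ of them do so at a phase in $J$. Those make between $1$ and $A$ attempts on average, and the others make $A$. Since $A<2$,

$$\Gamma(1-2x)\le\Gamma_\lambda\le\Gamma(1-x). \tag{14}$$

Apply (8) to the draws of each stage and sum over the stages. This gives

$$Wg_\lambda(\phi)=\Gamma_\lambda-b(\phi)-D(\phi),\qquad D(\phi)=\sum_{k\ge0}r^{-(k+1)}\sum_{\substack{0\le i<r^{k+1}\\ \phi+i\in J}}y_k(\phi+i). \tag{15}$$

The mean number of stage-$k$ draws per period is at most $qsP_k$. Hence $y_k\le qsP_k/W$ by (8), and $0\le D(\phi)\le\Gamma\beta/W$.

Case (i), $\phi\notin J$: Every attempt succeeds, and it is followed at once by a stage-0 draw unless the station becomes empty. In stationarity the station becomes empty $\alpha E$ times per period on average. Thus $b(\phi)\ge g_\lambda(\phi)-\Gamma x$. Now (14) and (15) give $qg_\lambda(\phi)\le\Gamma$.

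Case (ii), $\phi\in J$: Here $b(\phi)\le\alpha E\le\Gamma x$. Now (14) and (15) give $Wg_\lambda(\phi)\ge\Gamma(1-3x-\beta/W)$. ∎

## D. Packet delay in the network

***Theorem 2:*** Let $J$ be sustained at $(\mu,\lambda)$, where $0<\lambda\ne s$. Let $N\to\infty$ with $M/N\to\mu$, and observe the network for $T_N$ slots, where $T_N\to\infty$ and $T_N\le e^{\gamma^2N}$. The following limits hold in probability.

(a) If $\lambda<s$, the throughput per station tends to $\lambda$, and the average fraction of empty queues tends to a positive limit. If moreover $c\ge r^{-(n+1)}$, the empirical $n$th moment of the delays of the delivered packets tends to infinity.

(b) If $\lambda>s$, the throughput per station tends to $s$, and the final backlog per station, divided by $T_N$, tends to $\lambda-s$.

Proof: By (6), we may replace the network by independent driven stations. Consider one of them.

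(a) After $T_0$, its visits to the empty state at phase $0$ are regeneration times with finite mean spacing. With positive probability, the first packet of a cycle makes its first draw at a clear phase. Its access delay $X$ is independent of later arrivals. A packet that arrives $i$ slots into that access delay waits at least $X-i$ slots. The sum of the $n$th powers of the delays in a cycle therefore has mean at least a positive multiple of $\mathrm E\sum_{i=1}^{X-1}(X-i)^n$. This is infinite by Lemma 1(c) when $c\ge r^{-(n+1)}$.

The strong law now gives the throughput and the empty fraction of this station. It also shows that $Z_T\to\infty$ almost surely, where $TZ_T$ is the sum of the $n$th powers of the delays of its packets delivered by time $T$.

(b) While the station stays nonempty, every access delay after the first starts at a clear phase and has mean $m$. These phases form a finite Markov chain, so departures occur at long-run rate $s<\lambda$. From the empty state, the station thus has a probability bounded away from zero of leaving and never returning. Almost surely it is eventually never empty, and its throughput is $s$.

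To average over the stations, note that the throughput, the empty fraction and $\min(Z_T,K)$ are bounded for every $K$. They converge in $L^1$, and so do their averages over $N$ identically distributed stations. The moment claim follows because at most $NT_N$ packets are delivered. The backlog claim follows from the law of large numbers for the arrivals. ∎

# IV. SUSTAINED PATTERNS BELOW THE SBMD AND SBDJ THROUGHPUTS

## A. Nominally safe loads

Call a pattern *separated* if any two of its phases are at cyclic distance at least $r$. Then $\rho_k\le1/r$ for all $k\ge1$, so $\beta\le1/r$. Put

$$\mu_-=\frac{s}{1-j/W},\qquad \mu_+=\bar\tau\,\frac qW\Big(1-\frac1{rW}\Big). \tag{16}$$

***Theorem 3:*** For every separated pattern, $\mu_+/\mu_-\ge1+1/(2q^2)$. If $\mu_-<\mu<\mu_+$, then

$$s<s_0(\mu),$$

and the pattern is sustained at $(\mu,\lambda)$ for every $\lambda\ne s$ with

$$\lambda>s\Big(1-\frac W6(\mu_+-\mu)\Big). \tag{17}$$

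For every $W>3r$, there is a separated pattern with $c\ge r^{-2}$.

Proof: By (3), $r(W-j)\ge2W-(W-1)=q$. Using (10) with $\rho=1/r$,

$$\frac{\mu_+}{\mu_-}\ge\Big(1-\frac1{r^2W^2}\Big)\frac qW\cdot\frac{W-j}{W-j+1/r}\ge\Big(1-\frac1{r^2W^2}\Big)\frac{q^2}{q^2-1}\ge1+\frac1{2q^2},$$

where the last step uses $r^2W^2\ge2q^2$.

By (10), $\bar\tau\le\mu_-$ and $q\bar\tau\le2$. The right side of (7) is therefore at least $\mu_+-6x/W$, which exceeds $\mu$ under (17). So Theorem 1 applies.

Next we compare $s$ with $s_0(\mu)$. If $\mu\ge2/q$, then $s_0(\mu)=2/q>s$. Suppose that $\mu<2/q$. Since $m\le m_0(j/W)$,

$$f(p^*)=\mu>\frac s{1-j/W}\ge f(j/W).$$

Hence $p^*<j/W$, and $s_0(\mu)=\mu(1-p^*)>\mu(1-j/W)>s$.

Finally, let $W>3r$, $j=\lfloor(W-1)/r\rfloor$ and $J=\{0,r,\dots,(j-1)r\}$. This is a separated pattern, and $q\le rj+r+1\le r^2j$. ∎

***Remark 2:*** Theorems 2 and 3 answer the questions of Section I. Take a separated pattern with $c\ge r^{-2}$ and $\mu\in(\mu_-,\mu_+)$. At loads just below $s$, the queues are unsaturated and deliver all the traffic, yet the mean delay diverges. At loads in $(s,s_0(\mu))$, the queues grow linearly. All these loads are nominally safe, and the load never exceeds its final value while the pattern is being imposed.

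## B. Number of coexisting regimes

***Theorem 4:*** Fix $r$. There is $a>0$ such that, for all large $W$, some pair $(\mu,\lambda)$ with $\lambda<s_0(\mu)$ sustains at least $e^{aW}$ patterns, no two of which are rotations of each other. Each of them has $\lambda<s$ and $c\ge r^{-2}$. For $r=2$, any $a<\ln\frac{1+\sqrt5}2$ will do.

Proof: Fix $c_0\in(r^{-2},r^{-1})$ and let $j=\lfloor c_0q\rfloor$. Arrange in a row $q-rj$ clear slots and $j$ blocks, each consisting of one collision followed by $r-1$ clear slots. This gives $\binom{q-(r-1)j}{j}$ separated patterns, a number exponential in $W$.

For each of them, let $\Delta=\mu_+-\mu_-$. Since $m\le m_0(j/W)\le W^2/2+1$, we have $s\ge q^{-2}$, and hence $\Delta\ge q^{-4}/2$. Consider the rectangle

$$\mu_-<\mu<\mu_-+\Delta/2,\qquad s(1-W\Delta/12)<\lambda<s.$$

On it, Theorem 3 shows that the pattern is sustained and that $\lambda<s<s_0(\mu)$. The rectangle lies in the unit square, because $\mu_+\le2/W$, and its area is at least $q^{-10}/96$. Some point therefore belongs to at least that fraction of the rectangles. Discarding rotations loses at most another factor $q$.

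For $r=2$, take $c_0=(5-\sqrt5)/10>1/4$. Stirling's formula gives $\binom{q-j}{j}=((1+\sqrt5)/2)^{(1-o(1))q}$. ∎

# V. FIXED MPR CAPABILITY AND LARGE WINDOWS

Mean-field treatments of backoff use a different scaling, in which $M$ is fixed and $W$ grows in proportion to $N$ [7], [8]. We now show that the edge of the window also matters there. This section concerns the mean-field equation itself, and we prove no limit theorem for it.

Consider a saturated network and measure time in units of $W$ slots. Let $y_k(t)$ be the mean number of stage-$k$ attempts per slot, and let $G=\sum_ky_k$. The collision probability is $p(t)=C_M(G(t))$, where $C_M(G)=\Pr\{\mathrm{Poisson}(G)\ge M\}$. The equation is

$$y_0=f_0*\big((1-p)G\big),\qquad y_{k+1}=f_{k+1}*(p\,y_k), \tag{18}$$

where $*$ is convolution in time. For uniform counters, $f_k$ is the uniform density on $[0,r^k]$. For memoryless counters, it is the exponential density with the same mean.

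In both cases the equilibria are $y_k=G\pi_k$, with $\pi_k=(1-p)p^k$ and $p=C_M(G)<1/r$. The corresponding population is

$$\frac NW=\frac{G(1-p)}{2(1-rp)},$$

which is the saturation equation of Section II-B in this scaling. As $N/W\to\infty$, we have $p\to1/r$.

Let $F_k$ be the Laplace transform of $f_k$, and let $\kappa=G\,C_M'(G)$. A perturbation $\hat y_ke^{zt}$, with $\hat G=\sum_k\hat y_k$, solves the linearization of (18) if

$$\hat y_0=F_0\,(1-p-\kappa)\hat G,\qquad \hat y_{k+1}=F_{k+1}\,(p\hat y_k+\kappa\pi_k\hat G).$$

Put $\Psi_k=\sum_{l\ge0}p^lF_k\cdots F_{k+l}$. Summing over $k$ shows that, for $\operatorname{Re}z\ge0$, a nonzero solution exists exactly when

$$\chi(z):=1-(1-p)\Psi_0(z)+\kappa\Big(\Psi_0(z)-\sum_{k\ge0}\pi_k\Psi_{k+1}(z)\Big)=0. \tag{19}$$

The root $z=0$ corresponds to a change of population.

***Theorem 5:*** Let $r\ge2$ be an integer.

(a) With uniform counters, for every $p_0\in(0,1/r)$ there is $M_0$ such that (19) has a root with $\operatorname{Re}z>0$ whenever $M\ge M_0$ and $p_0\le p<1/r$. This root can be chosen to tend to $2\pi i$ as $M\to\infty$.

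(b) With memoryless counters, for every $M$ and every $p\in(0,1/r)$, the only root with $\operatorname{Re}z\ge0$ is $z=0$.

The proof is in Appendix B.

***Remark 3:*** For $M\ge M_0$, part (a) covers all sufficiently large $N/W$, which is the case emphasized in [1]. The growing oscillation has a period close to $W$ slots, as do the patterns of Theorem 1. Replacing uniform counters by memoryless ones preserves the fixed point but can change its stability.

# VI. NUMERICAL EXAMPLE

Take binary EB with $W=16$, as in the examples of [1]. Let $J$ consist of five pairwise nonadjacent phases out of $17$. There are 66 such patterns up to rotation, and $c=5/17>1/4$.

By (8) and (9), a first attempt drawn at a clear phase collides with probability $5/16$. Each later attempt collides with a probability between $9/32$ and $10/32$. Hence

$$33/23\le A\le16/11,\qquad 0.0453<s<0.0497 .$$

Choose $\mu=1.47s$, so that $M/N$ is about $0.07$. Then (7) holds for every $\lambda\ge0.999s$. From (1), $p^*=(2-17\mu)/(4-18\mu)$, which gives $1.01s<s_0(\mu)<1.06s$.

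At every load $\lambda\neq s$ in $[0.999s,\,s_0(\mu))$, the decoupled model predicts a vanishing collision probability. The exact network can instead lose five slots out of every seventeen, with diverging mean delay if $\lambda<s$ and linearly growing queues if $\lambda>s$.

The margin $\gamma$ that our proof gives here is below $10^{-3}$, so (6) is informative only for very large $N$. The example concerns the large-$M$ regime and is not a prediction for networks of present size.

# VII. CONCLUSIONS AND DISCUSSIONS

With uniform counters and $M$ proportional to $N$, an EB network can store a collision pattern of period $W+1$. In explicit intervals of $M/N$, a disturbance of bounded duration leaves it for an exponentially long time in a regime with diverging delay, although the load is below the SBMD and SBDJ throughputs. For large $W$, exponentially many such regimes coexist. Enumerating the fixed points of the decoupled model is therefore not enough to certify a load as safe.

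These results have limits. They concern exponentially long horizons, and do not determine the stationary law of a network of fixed size. They cover certain intervals of $M/N$, and loads close to or above $s$. We have not determined the lowest load at which some pattern is sustained. Theorem 5 is a linear result and does not describe the oscillation that eventually develops. Unequal slot lengths and non-integer backoff factors are also left open.

# APPENDIX A. PROOF OF THEOREM 1

For $0<\ell<s$, let $\nu_\ell$ be the stationary law at phase $0$ of a driven station with load $\ell$. Let $\nu_0$ be concentrated on the empty state. Distances between laws are in total variation.

**Lemma 3:** (a) The map $\ell\mapsto\nu_\ell$ is continuous on $[0,s)$.

(b) Let $\lambda>s$ and $\eta>0$. There is $\ell\in(0,s)$ such that a driven station started from $\nu_\ell$ and fed at rate $\lambda$ has attempt probabilities that satisfy (11), with $x=0$, to within $\eta$ at all times.

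Proof: (a) Let $\ell_n\to\ell$, and take a subsequence along which the stationary laws of the full chain converge at every state. The transition probabilities are continuous in the load. By Fatou's lemma, the limit is a finite subinvariant measure at load $\ell$, and is hence invariant. It is therefore $\theta$ times the unique stationary law, for some $\theta\in[0,1]$.

The right side of (12) is linear in finitely many stationary probabilities, and its left side is positive. Passing to the limit in (12) thus gives $\theta=1$. Scheffé's lemma completes the proof.

(b) Let $\ell\uparrow s$. By (13), the probability of being empty tends to zero. From any fixed state, the station is empty at some fixed later time with a probability bounded below uniformly in $\ell$. So the probability of every fixed state tends to zero. The probability of being in stage $k$ is at most $qsP_k(W_k+1)/2$, which is summable in $k$.

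It follows that the queue length tends to infinity in probability. Along a subsequence, the law of the stage and counter converges to a law $\sigma$. A station holding more than $q$ packets behaves for $q$ slots like one that is never empty. Hence $\sigma$ is invariant over one period for a station that is never empty. Its attempt probabilities are the limits of $g_\ell$, and so satisfy (11) with $x=0$.

A station that is never empty has departure rate $s<\lambda$. By the strong law, for each initial stage and counter, the probability of ever emptying at load $\lambda$ tends to zero as the initial queue length grows. Any $\ell$ far enough along the subsequence therefore has the required property. ∎

We now prove the theorem. Choose $\gamma>0$ so that $\mu$ is at least $3\gamma$ from both ends of the interval (7).

Case (i), $\lambda<s$: By Lemma 3(a), there are loads $0=\ell_0<\ell_1<\dots<\ell_n=\lambda$ whose consecutive stationary laws are within $\gamma/2$ of each other. A driven station observed every $q$ slots is positive recurrent, and it is aperiodic because it can remain empty. Start it empty. For $i=1,\dots,n-1$, feed it at rate $\ell_i$ for enough whole periods to bring its law within $\gamma/2$ of $\nu_{\ell_i}$. Then switch to $\lambda$, and call the time of this switch $T_0$.

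At the start of step $i$, including the last step, the law is within $\gamma$ of $\nu_{\ell_i}$. Markov transitions do not increase total variation. Throughout that step, the attempt probability is therefore within $\gamma$ of $g_{\ell_i}$.

Case (ii), $\lambda>s$: Take $\ell$ from Lemma 3(b) with $\eta=\gamma/2$. Raise the load to $\ell$ as in Case (i), and wait for enough whole periods to bring the law within $\gamma/2$ of $\nu_\ell$. Then switch to $\lambda$, and call the time of this switch $T_0$.

In both cases, Lemmas 2 and 3 bound the attempt probability of the driven station. It is at most $\mu-2\gamma\le M/N-\gamma$ in every clear slot. It is at least $\mu+2\gamma\ge M/N+\gamma$ in every slot $t\ge T_0$ with phase in $J$.

Take $N$ independent driven stations with this load schedule, and let $X_t$ be the number that transmit in slot $t$. Call slot $t$ *bad* if it is clear and $X_t>M$, or if $t\ge T_0$, its phase is in $J$, and $X_t\le M$. Since $X_t$ is binomial, Hoeffding's inequality shows that each slot is bad with probability at most $e^{-2\gamma^2N}$.

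Run the network, with its interferer, on the same arrivals and draws. Suppose that the two systems agree at the start of a slot that is not bad. Then every attempt has the same outcome in both, so they agree at the start of the next slot. Induction and a union bound give (6). ∎

# APPENDIX B. PROOF OF THEOREM 5

(a) It suffices to find the root for large $M$ along any sequence with $M\to\infty$ and $p\in[p_0,1/r)$. The central limit theorem gives $G=M+O(\sqrt M)$. Stirling's formula then gives $\kappa=G\Pr\{\mathrm{Poisson}(G)=M-1\}\to\infty$.

For $0<\delta\le1/r$, put

$$\omega_k=\pi_k\min(r^{k+1},1/\delta),\qquad \Lambda=\sum_{k\ge0}\omega_k .$$

Then $\Lambda$ is continuous in $\delta$, and $2\le\Lambda\le1/\delta$. For large $\kappa$, we can therefore choose $\delta\le\sqrt{4\pi/\kappa}$ with

$$\kappa\delta^2(\Lambda-1)=4\pi. \tag{20}$$

Let $z=2\pi i+\delta w$, with $w$ in a compact subset of $\operatorname{Re}w>0$. All estimates below are uniform in $w$. Because $r$ is an integer,

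$$F_k(z)=\zeta h_k,\qquad \zeta=\frac{\delta w}z,\qquad h_k=\frac{1-e^{-r^k\delta w}}{r^k\delta w}.$$

Here $|h_k|\le1$, $1-h_k=O(\min(r^k\delta,1))$, and $1-h_k=r^k\delta w/2+O((r^k\delta)^2)$. It follows that $1-h_k\cdots h_{k+l}=O(r^l\min(r^k\delta,1))$. Since $rp<1$ and $\zeta=O(\delta)$,

$$\frac\zeta{1-p\zeta}-\Psi_k=\zeta\sum_{l\ge0}(p\zeta)^l(1-h_k\cdots h_{k+l})=\zeta\Big(1-h_k+O\big(\delta\min(r^k\delta,1)\big)\Big). \tag{21}$$

Let $K$ be the least integer with $r^{K+1}\ge1/\delta$, so that $K\to\infty$. The weights $\omega_k$ decrease, and they do so with ratio $p<1/2$ from $K$ on. For fixed $d$, the terms with $k\ge K-d$ thus make up a fraction at most $(d+2)/(K-d)$ of $\Lambda$.

The ratio $2\pi_k(1-h_{k+1})/(\delta\omega_k)$ is bounded uniformly in $k$, and it equals $w+O(r^{-d})$ for $k<K-d$. Letting $M\to\infty$ and then $d\to\infty$, we obtain

$$\sum_k\pi_k(1-h_{k+1})=\frac{\delta\Lambda}2\big(w+o(1)\big).$$

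Combining this with (20), (21) and $\Lambda\le2(\Lambda-1)$ gives

$$\kappa\Big(\Psi_0-\sum_k\pi_k\Psi_{k+1}\Big)=\kappa\zeta\,\frac{\delta(\Lambda-1)}2\big(w+o(1)\big)\longrightarrow-iw^2 .$$

Also $\Psi_0\to0$. Hence $\chi(2\pi i+\delta w)\to1-iw^2$ locally uniformly in $\operatorname{Re}w>0$. The limit vanishes at $w=e^{-i\pi/4}$. By Hurwitz's theorem, $\chi$ has a root $2\pi i+\delta(e^{-i\pi/4}+o(1))$, and its real part is positive.

(b) Rescale $z$ so that $F_k(z)=1/(1+r^kz)$, and let $L=(1-p)\Psi_0$. Then $(1-p)\Psi_k(z)=L(r^kz)$, and

$$L(z)=\frac{1-p+pL(rz)}{1+z}. \tag{22}$$

The right side is a contraction in the supremum norm on $\operatorname{Re}z\ge0$, so (22) has only one bounded solution.

Define positive numbers $v_l$ with sum one by $v_{l+1}=pv_l\,r^{l+1}/(r^{l+1}-1)$. We claim that

$$L(z)=\sum_{l\ge0}\frac{v_l}{1+r^lz}.$$

To see this, insert the series into the right side of (22) and use

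$$\frac1{(1+z)(1+Rz)}=\frac1{R-1}\Big(\frac R{1+Rz}-\frac1{1+z}\Big).$$

The result is a series of the same form, with the same coefficients for $l\ge1$. Its value at $z=0$ is one, so the coefficient for $l=0$ agrees as well. This proves the claim.

For $z\ne0$, (19) now becomes

$$\frac{\chi(z)}z=\sum_l\frac{v_lr^l}{1+r^lz}+\frac\kappa{1-p}\sum_{k,l}\frac{\pi_kv_l\,r^l(r^{k+1}-1)}{(1+r^lz)(1+r^{k+l+1}z)}.$$

If $\operatorname{Re}z\ge0$ and $\operatorname{Im}z>0$, every factor $1+r^lz$ has its argument in $(0,\pi/2)$. Every term then has a negative imaginary part. The case $\operatorname{Im}z<0$ follows by conjugation, and for real $z>0$ every term is positive. Thus $\chi(z)\ne0$. ∎
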